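# Metric dimension and estimation of latent variables in factor copula models with weak residual dependence

Claude

*Autonomous unpublished manuscript*

**Abstract** In a factor copula model with $D$ observed variables, the latent variables determine a vector of $D$ conditional distribution functions. Suppose the set of these vectors has bounded metric dimension and the residual covariance operator has eigenvalues at most $M$, the residual copula being otherwise arbitrary. It is shown that this vector can be estimated with error of order $\sqrt{M/D}$ when the linking copulas are known. With unknown links and sample size $N$, there is an additional term that does not depend on $D$. For links with density ratios at most 2, the dimension condition at scales above $D^{-1/2}$ is also necessary for the known-link rate to hold uniformly. Every 1-factor model with stochastically increasing links satisfies the condition. For this class, with $1\le M\le D/32$ and residual copulas that may vary with the latent variable, the minimax mean squared error has exact order $N^{-1/2}+(M/D)\log(D/M)$. This holds for the links, and for the latent variable in the metric induced by the links.

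## 1 Introduction

Factor copula models [16, 17] describe the dependence of $D$ variables through a few latent variables and a collection of linking copulas, or links. When $D$ is large, the latent variables can be estimated, and the estimates are called proxies [10, 18]. Exact conditional independence is hard to believe in high dimensions, so Fan and Joe [11] ask whether estimation remains possible under weak residual dependence. They obtain the rate $D^{-1/2}$ for Gaussian 1-factor and bi-factor models. For copula models they obtain consistency with one factor, known regular links and a Gaussian residual copula, and they support other cases by simulation. For linear factor models, a general theory with unknown loadings and weakly correlated residuals is available [3, 5].

This article treats unknown nonlinear links and arbitrary residual copulas. Let $\theta(v)$ be the vector of conditional distribution functions of the observed variables given the latent value $v$. Residual dependence is restricted only by an eigenvalue bound $M$, which follows from bounded row sums of pairwise dependence. What can be estimated then depends on the metric dimension $p$ of the range of $\theta$. There are four results.

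1. With known links and bounded dimension, $\theta(V)$ can be estimated at the rate $\sqrt{M/D}$. For links with density ratios at most 2, this rate holds uniformly in $v$ and $M$ if and only if the dimension is bounded at scales above $D^{-1/2}$. Without a dimension bound, even pairwise independent residuals can rule out consistency.
2. With unknown links, bounded dimension and a sample of size $N$, the mean error is at most of order $\sqrt{M/D}+N^{-1/(p+2)}$. The second term improves under smoothness. No relation between $N$ and $D$ is required.
3. Every 1-factor model with stochastically increasing links has dimension at most 2. For this class and $1\le M\le D/32$, the minimax mean squared error has order $N^{-1/2}+(M/D)\log(D/M)$, with no condition on the smoothness or strength of the links. The logarithm is absent under conditional independence. The lower bound uses residual copulas that vary with $v$.
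4. A polynomial-time procedure attains the rate $\sqrt{M/D}+(\log N/N)^{1/(p+2)}$ in probability, given a bandwidth of that order. It applies to bi-factor and $p$-factor copula models under local smoothness and rank conditions, and does not use the factor structure.

The proxies used here differ from the conditional expectations in [10, 11], and no claim is made about the latter.

Nonparametric 1-factor estimators in [9, 15] assume conditional independence and smooth links with slopes bounded away from zero. Feng [13] obtains uniform error bounds for local principal components in nonlinear factor models. That work assumes smoothness, an identification condition and independent errors, and notes that independence can be relaxed. Manifold fitting under large Gaussian noise is studied in [12]. For monotone models without smoothness, the closest results are [14, 24], which give rates for permuted isotonic matrices, up to logarithmic factors, under independent sub-Gaussian noise. Here only second moments are controlled across variables, so neither exponential concentration in $D$ nor splitting the variables into independent sets is available.

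Section 2 has the models and assumptions, and Section 3 defines the proxies. Sections 4 and 5 have the results for known and estimated links. Section 6 has the polynomial-time procedure, and Section 7 concludes. The proofs are in Section 8.

The abbreviation cdf stands for cumulative distribution function. The notation $a\lesssim b$ means $a\le Ab$, where $A$ depends only on the constants $K,p,\beta$ of Definition 2.

## 2 Factor copula models with residual dependence

### 2.1 Weak residual dependence

**Definition 1.** (Factor copula model with residual dependence). Let $\boldsymbol U=(U_1,\dots,U_D)$ have $U(0,1)$ margins and let $V$ be a latent random vector. The links are described by the conditional cdfs $C_{j|V}(u|v)=\Pr(U_j\le u\mid V=v)$. The residual copula is the copula of $\boldsymbol U$ given $V=v$, and it may depend on $v$.

This includes the 1-factor, bi-factor and oblique factor models of [11]. In the 1-factor model, $V\sim U(0,1)$, and a link is stochastically increasing if $C_{j|V}(u|v)$ is nonincreasing in $v$. In the oblique model, each link involves one of $G$ dependent latent variables.

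Let $\mathcal H=L^2(0,1)^D$ with
$$\langle x,y\rangle=D^{-1}\sum_{j=1}^D\int_0^1x_j(u)y_j(u)\,du .$$
Let $\mathcal F\subset\mathcal H$ be the set of vectors of cdfs on $[0,1]$. It is compact and has diameter 1. Define
$$X=\big(1\{U_j\le\cdot\}\big)_{j\le D},\qquad \theta(v)=\big(C_{j|V}(\cdot|v)\big)_{j\le D}=\mathrm E(X\mid V=v).$$
We call $\theta(V)$ the *latent profile*. It is the counterpart of the common component in a linear factor model, and it is unchanged by rotations or other reparametrizations of $V$. Let
$$\lambda(v)=D\sup_{\|w\|=1}\mathrm{Var}\big(\langle w,X\rangle\mid V=v\big).$$
This is the largest eigenvalue of the conditional covariance operator of $X$ when the inner product is not divided by $D$.

**Assumption 1.** $\mathrm E\lambda(V)\le M$, where $1\le M\le D$.

*Remark 1.* Let $\kappa_{jk}(v)=\sup_{u,u'}|\mathrm{Cov}(1\{U_j\le u\},1\{U_k\le u'\}\mid V=v)|$. The variance above is at most $D^{-2}\sum_{j,k}\kappa_{jk}(v)\|w_j\|_2\|w_k\|_2$. Hence Assumption 1 holds if
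$$\max_j\sum_{k=1}^D\kappa_{jk}(v)\le M\quad\text{for almost all }v.\tag{1}$$
A Gaussian residual copula with correlations $\gamma_{jk}$ has $\kappa_{jk}\le\arcsin|\gamma_{jk}|/(2\pi)\le|\gamma_{jk}|/4$. So the bounded row sums in Condition 1 of [11] imply (1). No condition on an inverse correlation matrix is needed.

### 2.2 Dimension of a factor model

**Definition 2.** (Dimension and flatness). Let $K\ge1$ be an integer and let $p,\beta\ge1$. A Borel set $\Theta\subset\mathcal F$ has *dimension $(K,p)$* if, for all $0<r\le R$, every subset of diameter at most $R$ is a union of at most $K(R/r)^p$ sets of diameter at most $r$. It has *flatness $\beta$* if, for all $r>0$, every subset of diameter at most $r$ lies within distance $(Kr)^\beta$ of an affine subspace of dimension at most $K$.

The first notion is due to Assouad [2]. Flatness $\beta=1$ always holds. If $\theta$ is bi-Lipschitz and Hölder of order $\beta$ on $[0,1]^p$, then its range has dimension $(K,p)$ and, by Taylor's theorem, flatness $\beta$, for a suitable $K$.

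**Proposition 1.** *(Dimension of the usual factor models).*

*(a) In a 1-factor model with stochastically increasing links, the range of $\theta$ has dimension $(2,2)$.*

*(b) In an oblique model with $G$ groups and stochastically increasing links, it has dimension $((2G)^G,2G)$.*

*(c) Let $V$ have a fixed distribution on $(0,1)^p$. Suppose the gradients $g_j(u,v)=\nabla_vC_{j|V}(u|v)$ are bounded and equicontinuous in $v$ on compact sets, uniformly in $(j,u)$. Suppose also that, for almost every value $v$ of $V$, the smallest eigenvalue of $D^{-1}\sum_{j\le D}\int g_jg_j^\top du$ has a positive limit inferior. Then for each $\pi>0$ there is $K$ such that, for all large $D$, $\theta(V)$ lies with probability at least $1-\pi$ in a set of dimension $(K,p)$.*

*Proof.* See Section 8.1.

Part (c) includes bi-factor models, with $p=G+1$. Its eigenvalue condition corresponds to a loading matrix of full rank.

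## 3 Proxies for the latent variables

The residual $X-\theta(V)$ typically has norm of order 1, although its projection on any fixed direction has order at most $\sqrt{M/D}$. The proxies work at a sequence of scales. At each scale, the dimension bound leaves only boundedly many relevant directions near any point.

### 3.1 Proxies with known links

Let $\Theta$ be the range of $\theta$ and let $r_l=2^{-l}$. Let $\mathcal N_l$ be a maximal subset of $\Theta$ whose points are more than $r_l/8$ apart. Start from any $z_0\in\Theta$. Among the points of $\mathcal N_l$ within $2r_l$ of $z_l$, let $z_{l+1}$ be one that is nearest to $X$. The proxy is
$$\check\theta=\lim_{l\to\infty}z_l.\tag{2}$$
Estimation through local nets goes back to Le Cam [19], and a successive version is used for Gaussian noise in [22].

### 3.2 Proxies with unknown links

Let $(X_i,V_i)$, $i=1,\dots,N$, be independent copies of $(X,V)$. Write $\theta_i=\theta(V_i)$ and $\boldsymbol\theta=(\theta_1,\dots,\theta_N)$. A candidate for $\boldsymbol\theta$ is any $\boldsymbol\eta\in\mathcal F^N$.

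Fix $K,p,\beta$, and put $\Lambda=K(36K)^p$. For $s\in\mathcal S=\{1/8,1/16,\dots\}$, let $h=s^{1/\beta}$. A partition of $\{1,\dots,N\}$ into cells is an *$s$-partition for $\boldsymbol\eta$* if the following hold.

- For each cell $Q$, the set $\{\eta_i:i\in Q\}$ has diameter at most $h$ and lies within $s$ of an affine subspace of dimension at most $K$.
- Every index set $I$ for which $\{\eta_i:i\in I\}$ has diameter at most $17h$ meets at most $\Lambda$ cells.

The fit of a candidate is measured by counting residuals that point in a common direction:
$$T_s(Q,\boldsymbol\eta)=\max_{\|w\|=1}\#\{i\in Q:\langle w,X_i-\eta_i\rangle>s\},\qquad \Delta_s(\boldsymbol\eta)=\min\frac1N\sum_QT_s(Q,\boldsymbol\eta).$$
The minimum is over $s$-partitions for $\boldsymbol\eta$, and is infinite if there are none. Directional counts of this kind are familiar from robust mean estimation [21]. For $\alpha\in\{1,2\}$, let
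$$J(\boldsymbol\eta)=\sum_{s\in\mathcal S}s^\alpha\Delta_s(\boldsymbol\eta).\tag{3}$$
The proxies $(\hat\theta_1,\dots,\hat\theta_N)$ minimize $J$ to within $1/N$. A universally measurable choice exists by [4, Proposition 7.50], because $J$ is Borel in the candidate and the data. The criterion does not involve $M$.

## 4 Accuracy of proxies: links known

In this section there is one observation vector, and the latent variable is fixed at its realized value.

**Theorem 1.** *(Rate with known links and any residual copula). Suppose the range of $\theta$ has dimension $(K,p)$. For every $v$ and $t>0$, the proxy (2) satisfies*
$$\Pr\big(\|\check\theta-\theta(v)\|>t\mid V=v\big)\lesssim\frac{\lambda(v)}{Dt^2}.$$

*Proof.* See Section 8.2.

*Remark 2.* For stochastically increasing 1-factor links the constant is absolute, and $v$ may be arbitrarily far in the tails. To estimate $v$, take $\check v$ with $\|\theta(\check v)-\check\theta\|\le D^{-1/2}$. Suppose $\lambda(v^0)=O(1)$ and $\|\theta(v)-\theta(v^0)\|\ge b|v-v^0|$ on a neighborhood of $v^0$, with the neighborhood and $b>0$ not depending on $D$. Then $\check v-v^0=O_p(D^{-1/2})$.

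The next result shows that the dimension condition is not an artifact of the method.

**Theorem 2.** *(Characterization of robustness to weak residual dependence). For each $D$, let links be given, and let $\Theta_D$ be the range of $\theta$. Consider two statements.*

*(a) There are $K,p,b$ such that each $\Theta_D$ lies within distance $bD^{-1/2}$ of a set of dimension $(K,p)$.*

*(b) For each $\pi>0$ there is $x>0$ with the following property. For every $D$, every $M\ge1$ and every choice of residual copulas with $\sup_v\lambda(v)\le M$, some estimator $\theta^*$, which may use the links and residual copulas, satisfies*
$$\sup_v\Pr\big(\|\theta^*-\theta(v)\|>x\sqrt{M/D}\mid V=v\big)\le\pi.$$

*Then (a) implies (b). If the links have densities with $c_{j|V}(u|v)\le2c_{j|V}(u|v')$ for all $j,u,v,v'$, then (b) implies (a).*

*Proof.* See Section 8.3.

*Remark 3.* Without a dimension bound, consistency can fail under (1). Let $D+1$ be a power of 2, and obtain the $D\times(D+1)$ matrix $(h_{ja})$ by deleting the row of ones from a normalized Hadamard matrix. Let $V$ be one of $D+1$ equally likely classes $a$, with link densities $1+\frac13h_{ja}\,\mathrm{sign}(u-\frac12)$. Under conditional independence, Hoeffding's inequality shows that the class can be recovered with exponentially small error probability.

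Now draw an independent uniform class $b$, and given $(a,b)$ let the $U_j$ be independent with densities $1+\frac13(h_{ja}+h_{jb})\,\mathrm{sign}(u-\frac12)$. The rows of $(h_{ja})$ sum to zero and are orthogonal. So the links are unchanged, and the $U_j$ are pairwise independent given $V$. By symmetry in $a$ and $b$, no rule finds the class with probability above $\frac12+\frac1{2(D+1)}$. A related obstruction is known for clustering mixtures with bounded covariances [8].

## 5 Accuracy of proxies with estimated links

### 5.1 General factor models

**Theorem 3.** *(Rates with unknown links and unknown residual copula). Suppose Assumption 1 holds and $\theta(V)$ lies almost surely in a set of dimension $(K,p)$ and flatness $\beta$. Let $\delta_N=N^{-\beta/(2\beta+p)}$. The proxies of Section 3.2 satisfy*
$$\frac1N\sum_{i=1}^N\mathrm E\|\hat\theta_i-\theta_i\|\lesssim\sqrt{\frac MD}+\delta_N\qquad\text{if }\alpha=1,\tag{4}$$
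$$\frac1N\sum_{i=1}^N\mathrm E\|\hat\theta_i-\theta_i\|^2\lesssim\frac MD\log\frac{eD}M+\delta_N^2\qquad\text{if }\alpha=2.\tag{5}$$
*Under conditional independence, the first term in (5) can be replaced by $1/D$. If each $U_{ij}$ is replaced by its rank within variable $j$, divided by $N$, the bounds hold with an additional term $N^{-\alpha/4}$.*

*Proof.* See Section 8.4.

The first term in (4) is the rate with known links. The second is the usual rate for regression on $p$ observed covariates with smoothness $\beta$ [26]. Letting $N\to\infty$ gives a nonlinear counterpart, for finite $D$, of the uniqueness of approximate factor structures in [5].

**Corollary 1.** *(Uniqueness of the latent profile). Let $(\boldsymbol U,V)$ and $(\boldsymbol U,V')$ be two models for the same random vector $\boldsymbol U$. Suppose both satisfy Assumption 1 and have profiles in sets of dimension $(K,p)$. Then $\mathrm E\|\theta(V)-\theta'(V')\|\lesssim\sqrt{M/D}$.*

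*Proof.* The same proxies satisfy (4), with $\beta=1$, in both models. Apply the triangle inequality and let $N\to\infty$. □

### 5.2 1-factor copula models

With one factor, the links and the latent variable can be estimated separately. Take $(K,p,\beta)=(2,2,1)$ and $\alpha=2$. Minimize (3), to within $1/N$, over candidates that are totally ordered in the pointwise order of $\mathcal F$. Write the result as $\hat\theta_{i_1}\ge\dots\ge\hat\theta_{i_N}$. On the interval $((k-1)/N,k/N]$, define $\hat\theta(v)=\hat\theta_{i_k}$, and draw $\hat V_{i_k}$ uniformly from this interval. There are no tuning parameters.

The losses are
$$L_{\rm link}=\int_0^1\|\hat\theta(v)-\theta(v)\|^2dv,\qquad L_{\rm lat}=\frac1N\sum_{i=1}^N\|\theta(\hat V_i)-\theta(V_i)\|^2 .$$
The first averages, over the links, the squared $L^2$ distance between conditional cdfs that is used for copulas in [28]. The second measures an error in the latent variable by its effect on the conditional distributions. Some such weighting is needed because the links may be constant over an interval of $v$.

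**Theorem 4.** *(Exact minimax rate for stochastically increasing links). Let $N\ge1$ and $1\le M\le D/32$. Let $\mathcal M$ be the class of 1-factor models in Definition 1 that have stochastically increasing links and satisfy Assumption 1. For $L=L_{\rm link}$ and for $L=L_{\rm lat}$,*
$$\inf_{\rm estimators}\ \sup_{\mathcal M}\ \mathrm EL\ \asymp\ \frac1{\sqrt N}+\frac MD\log\frac DM,$$
*with absolute constants. The estimators above attain this order, also when computed from ranks. The lower bound holds with known margins and within the subclass satisfying (1). Under conditional independence, the same estimators have $\mathrm EL\lesssim N^{-1/2}+D^{-1}$.*

*Proof.* See Section 8.5.

*Remark 4.* Proxies based on unweighted averages [18] do not attain this rate. Suppose $\lfloor\sqrt D\rfloor$ variables have a fixed Gaussian link with positive correlation, and the others are independent noise. The signal and noise in the average have the same order, so $\mathrm EL_{\rm lat}$ has order $D^{-1/2}$ even as $N\to\infty$.

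The term $N^{-1/2}$ is larger than the term $N^{-2/3}$ for matrix reconstruction in [14, 24]. The losses here also require the latent variable to be placed on its uniform scale, and this alone costs $N^{-1/2}$ in the worst case.

## 6 Sequential estimation of latent variables

Minimizing (3) is not a practical algorithm. The following procedure uses only eigendecompositions and distance calculations. It combines multiscale principal components [1], spectral filtering of outliers [7], and greedy clustering by densest balls as in [6].

Choose a bandwidth $\delta\in(0,1)$. Start with the single cluster $S=\{1,\dots,N\}$ and center $\mu_S=X_1$. For $r=1,\frac12,\frac14,\dots$, as long as $r>\delta$, put
$$k=\lceil(r/\delta)^{2/3}\rceil,\qquad\rho=r/32,$$
and carry out three steps.

1. **Trimmed principal components.** In each cluster $S$, let $Y_i=X_i-\mu_S$. Initially every index is active and has score $b_i=0$. Let $P$ project on the leading $k$ eigenvectors of $\sum_{\rm active}Y_i\otimes Y_i$, or on its range if the rank is smaller. Stop if $\sum_{\rm active}\|PY_i\|^2\le4r^2|S|$. Otherwise add $\tau\|PY_i\|^2$ to each active score, with the smallest $\tau>0$ at which one of them reaches $4r^2$. Deactivate the indices that reach this value, recompute $P$, and repeat.
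2. **Projection.** With the final $P$, let $z_i=\mu_S+PY_i$ if $\|PY_i\|\le2r$, and $z_i=\mu_S$ otherwise.
3. **Reclustering.** Pool all indices. Choose an unassigned $i^*$ that maximizes the number of unassigned $i$ with $\|z_i-z_{i^*}\|\le9\rho$. These indices form a new cluster with center $z_{i^*}$. Repeat until all are assigned.

The proxy $\tilde\theta_i$ is the center of the final cluster containing $i$. The calculations need only the matrix
$$\langle X_i,X_{i'}\rangle=1-D^{-1}\sum_j\max(U_{ij},U_{i'j}).$$
There are $\lceil\log_2(1/\delta)\rceil$ stages, each with at most $2N$ eigendecompositions of order at most $N$.

**Theorem 5.** *(Rate of the sequential proxies). Suppose Assumption 1 holds, and $\theta(V)$ lies with probability at least $1-\pi$ in a set of dimension $(K,p)$. Let*
$$\max\Big\{\sqrt{M/D},\ \big(\log(2N)/N\big)^{1/(p+2)}\Big\}\le\delta<1.$$
*There is a constant $A$, depending only on $K$ and $p$, such that for all $x>0$,*
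$$\frac1N\sum_{i=1}^N\Pr\big(\|\tilde\theta_i-\theta_i\|>x\delta\big)\le\pi+Ax^{-2/3}.$$

*Proof.* See Section 8.6.

The procedure does not use $K$ or $\pi$. Hence, under Assumption 1 and any part of Proposition 1, the error for a randomly chosen observation is $O_p(\delta)$. The copula families, the group memberships and the pattern of residual dependence need not be known.

## 7 Conclusion

When the conditional distributions form a set of bounded dimension, a pairwise bound on residual dependence is enough to estimate the latent profile at the rate $D^{-1/2}$. Unknown links add only a term in the sample size. For one factor, monotonicity supplies the dimension bound, and the minimax risk is determined up to constants.

The results have several limits. With unknown links, the bounds are averages over variables and observations. With several factors they concern $\theta(V)$, and separating the coordinates of $V$ needs further identification conditions. The constants grow rapidly with the dimension. The mean squared rate of Theorem 4 is not proved for the sequential procedure. Finally, the converse in Theorem 2 and the logarithmic lower bound in Theorem 4 use residual copulas that vary with $v$, and they are not proved for residual copulas constant in $v$.

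## 8 Proofs

### 8.1 Proof of Proposition 1

(a) Take a subset of the range with diameter at most $R$. Its pointwise infimum $\theta_*$ is the limit of a monotone sequence in the subset. So $f(x)=\|x-\theta_*\|^2$ takes values in $[0,R^2]$ on the subset. For two of its points $x\le y$,
$$f(y)-f(x)=\|y-x\|^2+2\langle y-x,x-\theta_*\rangle\ge\|y-x\|^2 .$$
Divide $[0,R^2]$ into $\lceil R^2/r^2\rceil\le2(R/r)^2$ intervals of length at most $r^2$. Their inverse images under $f$ have diameter at most $r$.

(b) Apply this argument to the coordinates in each group, with $r/\sqrt G$ in place of $r$, and intersect the pieces.

(c) Let $\dot\theta(v):\mathbb R^p\to\mathcal H$ be the derivative, and let $v^0$ satisfy the eigenvalue condition. There is $b>0$ with $\|\dot\theta(v^0)t\|\ge2b|t|$ for all $t$ and all large $D$. On a ball around $v^0$ that does not depend on $D$, equicontinuity gives $\|\dot\theta(v)-\dot\theta(v^0)\|\le b$. Thus $\theta$ is bi-Lipschitz on this ball, uniformly in large $D$, and the image has dimension $(K_0,p)$ for some fixed $K_0$.

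Countably many such balls cover all such points $v^0$, so finitely many cover probability at least $1-\pi$. For the union of their images, add the constants $K_0$. □

The remaining proofs use the following consequence of Definition 2.

**Lemma 1.** *Let $\Theta$ have dimension $(K,p)$ and let $0<r\le1$.*

*(i) If $R\ge r$, a subset of diameter at most $R$ whose points are more than $r$ apart has at most $K(R/r)^p$ points.*

*(ii) There is a Borel partition of $\Theta$ into at most $K(2/r)^p$ cells of diameter at most $r$, such that each subset of diameter at most $R$ meets at most $K(2+2R/r)^p$ cells.*

*Proof.* For (i), each piece in Definition 2 contains at most one of the points. For (ii), take a maximal set of centers more than $r/2$ apart, and assign each point to a nearest center. The centers of the cells meeting a set of diameter $R$ form a set of diameter at most $R+r$. Apply (i). □

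### 8.2 Proof of Theorem 1

Write $\theta=\theta(v)$, $\varepsilon=X-\theta$ and $\sigma^2=\lambda(v)/D$. The proof uses only that $\theta\in\Theta$ and $\mathrm E\langle w,\varepsilon\rangle^2\le\sigma^2\|w\|^2$ for all $w$.

At most $K48^p$ points $y\in\mathcal N_l$ lie within $3r_l$ of $\theta$. Let $E_l$ be the event that $|\langle\varepsilon,y-\theta\rangle|\le r_l^2/20$ for all of them. By Chebyshev's inequality, $\Pr(E_l^c)\lesssim\sigma^2/r_l^2$.

Suppose $E_l$ holds and $\|z_l-\theta\|\le r_l$. All the candidates for $z_{l+1}$ lie within $3r_l$ of $\theta$, and one of them, $y$, lies within $r_l/8$. Expanding $\|X-z_{l+1}\|^2\le\|X-y\|^2$ gives
$$\|z_{l+1}-\theta\|^2\le\|y-\theta\|^2+2\langle\varepsilon,z_{l+1}-y\rangle\le r_l^2/64+r_l^2/5\le r_{l+1}^2 .$$
We have $\|z_0-\theta\|\le1$, and always $\|\check\theta-z_l\|\le4r_l$. Therefore $\|\check\theta-\theta\|\le5r_l$ on $E_0\cap\dots\cap E_{l-1}$. The complement has probability $\lesssim\sigma^2/r_l^2$. For $t\le1$, choose $l$ with $t/10<r_l\le t/5$. For $t>1$ the probability is zero. □

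### 8.3 Proof of Theorem 2

Assume (a). Construct (2) from the approximating set, and let $\theta$ be a point of that set within $bD^{-1/2}$ of $\theta(v)$. Section 8.2 applies with $\sigma^2=(M+b^2)/D$, and (b) follows.

Now assume (b) and the density condition. Take $x$ corresponding to $\pi=1/5$, an integer $m\ge\max(2,256x^2)$, and $r_0=16xD^{-1/2}$. By Ramsey's theorem there is $k$ such that any coloring of the pairs from $k$ points with $m$ colors has a monochromatic subset of size $m$.

**Step A.** We show that, for $R\ge r_0$, $\Theta_D$ cannot contain $k$ points with all pairwise distances in $(R/4,R]$.

Suppose it does. Color each pair according to which of $m$ equal subintervals of $[0,R^2]$ contains its squared distance. This gives points $\theta_a=\theta(v_a)$, $a=1,\dots,m$, with squared distances in $[d,d+R^2/m]$ for some $d\le R^2$. If $\sum_at_a=0$, then
$$\Big\|\sum_at_a\theta_a\Big\|^2=-\frac12\sum_{a\ne b}t_at_b\|\theta_a-\theta_b\|^2\le\frac d2|t|^2+\frac{R^2}{2m}\Big(\sum_a|t_a|\Big)^2\le R^2|t|^2 .$$
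Let $\bar\theta$ be the average of the $\theta_a$. For a unit vector $w$, take $t_a=\langle w,\theta_a-\bar\theta\rangle$. Then $|t|^2=\langle w,\sum_at_a\theta_a\rangle\le R|t|$, so
$$\sum_a\langle w,\theta_a-\bar\theta\rangle^2\le R^2.\tag{6}$$

Given $V=v_a$, draw $b$ uniformly from $\{1,\dots,m\}$, and then draw the $U_j$ independently with densities
$$c_{j|V}(\cdot|v_a)+c_{j|V}(\cdot|v_b)-\frac1m\sum_{a'}c_{j|V}(\cdot|v_{a'}).$$
These are nonnegative by the density condition, and averaging over $b$ gives the prescribed links. For other values of $V$, use conditional independence. By Remark 1 and (6), the variance of $\langle w,X\rangle$ given $V$ is at most $1/(4D)+R^2/m$. So we may take $M=1+DR^2/m$, and then
$$x\sqrt{M/D}\le xD^{-1/2}+xR/\sqrt m\le R/8.$$

The data have the same distribution under $(a,b)$ and $(b,a)$. For $a\ne b$, no estimate is within $R/8$ of both $\theta_a$ and $\theta_b$. The probability of an error above $R/8$, averaged over $a$, is therefore at least $(1-1/m)/2\ge1/4$. This contradicts (b).

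**Step B.** Let $\Theta'$ be a maximal subset of $\Theta_D$ whose points are more than $r_0$ apart. Then $\Theta_D$ lies within $r_0$ of $\Theta'$. A subset of $\Theta'$ with diameter at most $R$ has at most one point if $R<r_0$. Otherwise, by Step A, it is covered by fewer than $k$ balls of radius $R/4$. In both cases it splits into at most $k$ sets of diameter at most $R/2$. Iteration shows that $\Theta'$ has dimension $(k,\log_2k)$. □

### 8.4 Proof of Theorem 3

The first lemma is deterministic. It shows that two candidates with small criterion values must be close.

**Lemma 2.** *For any data and any $\boldsymbol\eta,\boldsymbol\eta'\in\mathcal F^N$,*
$$N^{-1}\sum_i\|\eta_i-\eta_i'\|^\alpha\lesssim J(\boldsymbol\eta)+J(\boldsymbol\eta').$$

*Proof.* Assume the right side is finite. Fix $s\in\mathcal S$, and take $s$-partitions attaining $\Delta_s(\boldsymbol\eta)$ and $\Delta_s(\boldsymbol\eta')$, with cells $Q$ and $Q'$ respectively. Let $d_i=\eta_i'-\eta_i$ and
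$$I_s=\{i:4s<\|d_i\|\le8s\}.$$
For $i\in Q\cap Q'$, the vectors $d_i$ lie within $2s$ of a common linear subspace of dimension at most $2K+1$. If also $i\in I_s$, the projection of $d_i$ on this subspace has norm above $\sqrt{12}\,s>3s$. The unit sphere of the subspace has a $\frac13$-net with at most $7^{2K+1}$ points, and some $w$ in this net has $\langle w,d_i\rangle>2s$. Since $d_i=(X_i-\eta_i)-(X_i-\eta_i')$, either
$$\langle w,X_i-\eta_i\rangle>s\qquad\text{or}\qquad\langle-w,X_i-\eta_i'\rangle>s.$$
Consequently
$$|I_s\cap Q\cap Q'|\le7^{2K+1}\{T_s(Q,\boldsymbol\eta)+T_s(Q',\boldsymbol\eta')\}.$$

The set $\{\eta_i':i\in I_s\cap Q\}$ has diameter at most $16s+h\le17h$. So $I_s\cap Q$ meets at most $\Lambda$ cells $Q'$. The same holds with the roles reversed. Summing over the nonempty intersections gives
$$|I_s|/N\le7^{2K+1}\Lambda\{\Delta_s(\boldsymbol\eta)+\Delta_s(\boldsymbol\eta')\}.$$
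Every $i$ with $d_i\neq0$ belongs to one $I_s$. Multiply by $(8s)^\alpha$ and sum over $s$. □

The second lemma bounds the directional counts without reference to $D$. It uses the perceptron argument [23] and sample compression [20].

**Lemma 3.** *Let $\varepsilon_1,\dots,\varepsilon_n$ be independent in $\mathcal H$ with $\|\varepsilon_i\|\le1$, and let $0<s\le1$. Put $\pi_i=\sup_{\|w\|\le1}\Pr(\langle w,\varepsilon_i\rangle>s/3)$ and $T=\max_{\|w\|=1}\#\{i:\langle w,\varepsilon_i\rangle>s\}$. Then*
$$\mathrm ET\le2\sum_i\pi_i+9s^{-2}\log(e+ns^2).$$

*Proof.* Let $w$ and an index set $I$ attain $T$. Start with $z=0$. While some $i\in I$ has $\langle z,\varepsilon_i\rangle\le1$, add $\varepsilon_i$ to $z$. After $t\ge1$ additions, $\langle w,z\rangle>ts$ and $\|z\|^2\le3t$. The process therefore stops after at most $m=\lfloor3/s^2\rfloor$ additions. At that point $sz/3$ has norm at most 1, and its inner product with every $\varepsilon_i$, $i\in I$, exceeds $s/3$.

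For a multiset $\nu$ of at most $m$ indices, let $w_\nu=(s/3)\sum_{i\in\nu}\varepsilon_i$ if this has norm at most 1, and $w_\nu=0$ otherwise. Let $T_\nu$ count the $i\notin\nu$ with $\langle w_\nu,\varepsilon_i\rangle>s/3$. We have shown that $T\le m+\max_\nu T_\nu$.

Conditioning on the vectors indexed by $\nu$ gives $\mathrm Ee^{T_\nu}\le\exp\{(e-1)\sum_i\pi_i\}$. There are $\binom{n+m}m\le\{e(1+n/m)\}^m$ multisets. By Jensen's inequality,
$$\mathrm ET\le2m+m\log(1+n/m)+2\sum_i\pi_i .$$
Finally use $s^{-2}\le m\le3s^{-2}$. □

*Proof of the theorem.* By Lemma 2 and the definition of the proxies,
$$N^{-1}\sum_i\|\hat\theta_i-\theta_i\|^\alpha\lesssim J(\boldsymbol\theta)+1/N.\tag{7}$$
Since $1/N\le\delta_N^2$, it remains to bound $\mathrm EJ(\boldsymbol\theta)$. Put $\varepsilon_i=X_i-\theta_i$, $\sigma^2=M/D$ and $q=p/\beta$, so that $\delta_N^{q+2}=1/N$.

For $s\in\mathcal S$, apply Lemma 1(ii) with $r=h/K$, and group the indices according to the cell containing $\theta_i$. By flatness, and because $K(2+34K)^p\le\Lambda$, this is an $s$-partition for $\boldsymbol\theta$. It depends only on the $V_i$ and has at most $n_s=K(2K)^ps^{-q}$ cells. For this partition, define
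$$\Delta_s^*=\frac1N\sum_Q\max_{\|w\|=1}\#\{i\in Q:\langle w,\varepsilon_i\rangle>s/2\}.$$
Then $\Delta_s(\boldsymbol\theta)\le\Delta_s^*\le1$.

Apply Lemma 3 in each cell, conditionally on the $V_i$ and with threshold $s/2$. Chebyshev's inequality gives $\pi_i\le36\lambda(V_i)/(Ds^2)$. Concavity of the logarithm, together with the monotonicity of $x\log(e+a/x)$ in $x$, gives
$$\sum_Q\log(e+|Q|s^2)\le n_s\log(e+Ns^2/n_s).$$
Hence
$$\mathrm E\Delta_s^*\lesssim\frac{\sigma^2}{s^2}+\Big(\frac{\delta_N}s\Big)^{q+2}\log\Big\{e+\Big(\frac s{\delta_N}\Big)^{q+2}\Big\}.\tag{8}$$

The scales $s\le\max(\sigma,\delta_N)$ contribute at most $2\max(\sigma,\delta_N)^\alpha$ to $\sum_ss^\alpha\Delta_s^*$. For the larger scales, multiply (8) by $s^\alpha$ and sum. The second term contributes $\lesssim\delta_N^\alpha$, since $q+2>\alpha$. The first contributes $\lesssim\sigma$ if $\alpha=1$, and $\lesssim\sigma^2\log(e/\sigma)$ if $\alpha=2$. This proves (4) and (5).

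Under conditional independence, take $M=1$. For $\|w\|\le1$, $\langle w,\varepsilon_i\rangle$ is conditionally a sum of independent centered terms whose squared ranges sum to at most $1/D$. Hoeffding's inequality gives $\pi_i\le e^{-Ds^2/18}$, and $\sum_ss^2e^{-Ds^2/18}\lesssim1/D$.

With ranks, each $X_i$ moves by at most $\xi$, where $\xi^2=D^{-1}\sum_j\sup_u|\hat F_j(u)-u|$ and $\hat F_j$ is the empirical cdf of variable $j$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathrm E\xi^2\lesssim N^{-1/2}$. The inequality $\Delta_s(\boldsymbol\theta)\le\Delta_s^*$ remains true for $s\ge2\xi$, and the smaller scales contribute at most $2(2\xi)^\alpha$. □

### 8.5 Proof of Theorem 4

**Step A: upper bound.** The true profiles are totally ordered, so (7) holds for the restricted minimizer. By Proposition 1(a) and Section 8.4,
$$\frac1N\sum_i\mathrm E\|\hat\theta_i-\theta_i\|^2\lesssim N^{-1/2}+\frac MD\log\frac DM .\tag{9}$$
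This also holds with ranks, and the last term becomes $1/D$ under conditional independence.

Let $\theta^N(v)=\theta(V_{(\lceil Nv\rceil)})$, where $V_{(k)}$ are the order statistics. Sorting two lists in the same order does not increase their sum of squared differences. Applying this for each $(j,u)$ gives
$$\int_0^1\|\hat\theta(v)-\theta^N(v)\|^2dv\le\frac1N\sum_i\|\hat\theta_i-\theta_i\|^2 .$$
For nonincreasing $f:(0,1)\to[0,1]$, comparison of level sets gives
$$\int_0^1|f(V_{(\lceil Nv\rceil)})-f(v)|\,dv=\int_0^1\Big|\frac{\#\{i:f(V_i)>y\}}N-\Pr(f(V)>y)\Big|\,dy .$$
The expectation is at most $1/(2\sqrt N)$. Taking $f=C_{j|V}(u|\cdot)$ shows that $\mathrm E\int\|\theta^N-\theta\|^2dv\le1/(2\sqrt N)$. So $\mathrm EL_{\rm link}$ has the bound in (9).

Since $\hat\theta(\hat V_i)=\hat\theta_i$, averaging over the random draws gives
$$\mathrm EL_{\rm lat}\le2\,\mathrm EL_{\rm link}+2N^{-1}\sum_i\mathrm E\|\hat\theta_i-\theta_i\|^2 .$$

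**Step B: a family of models.** Let $Z$ be a real random variable, jointly distributed with $V$. Let $f_1,\dots,f_D$ be nondecreasing functions, each with range in an interval of length 1. Given $(V,Z)$, let the $U_j$ be independent with densities
$$1+\mathrm{sign}(u-\tfrac12)\{f_j(Z)-\mathrm Ef_j(Z)\}.$$
The margins are uniform. With $\bar f_j(v)=\mathrm E(f_j(Z)\mid V=v)$,
$$C_{j|V}(u|v)=u-\min(u,1-u)\{\bar f_j(v)-\mathrm Ef_j(Z)\}.$$
The links are stochastically increasing if the $\bar f_j$ are nondecreasing. Two such profiles, with the same centering constants and with coefficients $(\bar f_j)$ and $(\bar f_j')$, have squared distance
$$\frac1{12D}\sum_j(\bar f_j-\bar f_j')^2.\tag{10}$$
Also $\kappa_{jj}\le\frac14$, and $\kappa_{jk}(v)=\frac14|\mathrm{Cov}(f_j(Z),f_k(Z)\mid V=v)|$ for $j\ne k$.

**Step C: the logarithmic term.** Let $H=\lfloor\log_{32}(D/M)\rfloor\ge1$ and $n=\lfloor M\rfloor16^H$. For $l=0,\dots,H-1$, attach $n$ variables to each dyadic interval $I\subset[0,1)$ of length $2^{-l}$. For these variables, with $m_I$ the midpoint of $I$, let
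$$f_j(z)=4^{-l}\{1+\mathrm{sign}(z-m_I)\}/2 .$$
This uses fewer than $n2^H\le D$ variables. For the others, let $f_j=0$.

Let $m_l(v)$ be the midpoint of the level $l$ interval containing $v$. Given $V=v$, let $Z=m_l(v)$ with probability $q_l=16^{l-H}$, for $l<H$, and let $Z=v$ otherwise. Note that $\sum_lq_l<1/15$. Each $m_l$ is nondecreasing, so the links are stochastically increasing.

To verify (1), fix $v$ that is not a dyadic rational, and write $B_j=f_j(Z)-f_j(v)$. When $Z=m_l(v)$, $B_j$ vanishes unless the interval of variable $j$ is contained in the level $l$ interval of $v$. In that case
$$\sum_k|B_k|\le n\sum_{l'\ge l}2^{l'-l}4^{-l'}\le2n4^{-l}.$$
For a variable $j$ at level $l'$, with expectations conditional on $V=v$, it follows that
$$\sum_k\mathrm E|B_jB_k|\le4^{-l'}\sum_{l\le l'}2nq_l4^{-l}\le\tfrac83\,n16^{-H},$$
$$\mathrm E|B_j|\le4^{-l'}\sum_{l\le l'}q_l\le\tfrac4{15}4^{-H},\qquad\sum_k\mathrm E|B_k|\le\sum_{l<H}2nq_l4^{-l}\le\tfrac23n4^{-H}.$$
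Thus $\sum_k|\mathrm{Cov}(B_j,B_k)|\le3n16^{-H}\le3M$, and $\sum_k\kappa_{jk}\le\frac14+\frac34M\le M$.

For a variable $j$ attached to $I$ at level $l$, we have $|\bar f_j(v)-f_j(v)|\le4^{-l}/15$. Hence
$$\bar f_j(v)\le0.1\cdot4^{-l}\quad(v<m_I),\qquad\bar f_j(v)\ge0.9\cdot4^{-l}\quad(v>m_I).\tag{11}$$
Given $Z_i=m_I$, the variable $V_i$ is uniform on $I$ and independent of all the data. By (11), the conditional variance of $\bar f_j(V_i)$ is at least $0.16\cdot16^{-l}$ for each of the $n$ variables attached to $I$. By (10), every estimator has
$$\mathrm EL_{\rm lat}\ge\frac1{12D}\sum_{l<H}0.16\,q_l\,n16^{-l}=\frac{H\lfloor M\rfloor}{75D}.\tag{12}$$

For the links, consider a second model with the same distribution of $Z$, but with $Z=F_Z^{-1}(V)$. It is conditionally independent, has stochastically increasing links, and gives the same distribution of the data. Call its profile $\theta'$. For $j$ attached to $I$ at level $l$, its coefficient equals $4^{-l}/2$ on a set of $v$ of length $q_l2^{-l}$. There are $2^l$ intervals at this level, so (10) and (11) show that $\int\|\theta-\theta'\|^2dv$ is at least the right side of (12). In one of the two models, $\mathrm EL_{\rm link}$ is at least a quarter of this.

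Both minimax risks are therefore at least a constant times $(M/D)\log(D/M)$.

**Step D: the sample size term.** Let $f_j(z)=\frac12\mathrm{sign}(z)1\{|z|>j/D\}$ on $[-1,1]$, and put $\epsilon=1/(3\sqrt N)$. Let $F_0$ be the uniform cdf on $[-1,1]$. Let $F_1$ have density $(1+\epsilon)/2$ for $|z|<\frac12$ and $(1-\epsilon)/2$ on the rest of $[-1,1]$. In model $k\in\{0,1\}$, take $Z=F_k^{-1}(V)$.

Both models are conditionally independent. Both have $\mathrm Ef_j(Z)=0$, so the distribution of $\boldsymbol U$ given $Z$ is the same in each. The chi-square divergence between the two joint distributions of $(Z_i,\boldsymbol U_i)_{i\le N}$ is $(1+\epsilon^2)^N-1\le e^{1/9}-1$. Their total variation distance is therefore below $\frac14$.

At least $D|z-z'|-2$ of the thresholds $\pm j/D$ lie strictly between $z$ and $z'$. By (10), the corresponding profiles have squared distance at least
$$(|z-z'|-2/D)/48.\tag{13}$$
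Since $\int|F_0^{-1}-F_1^{-1}|=\int|F_0-F_1|=\epsilon/4$, the two sets of links are at integrated squared distance at least $(\epsilon/4-2/D)/48$. The sum of the two link risks is at least $\frac12\cdot\frac34$ times this quantity.

For the latent variable, (13) and the bound 1 on the densities show that the loss for observation $i$ in model $k$ is at least $(|\hat V_i-F_k(Z_i)|-2/D)/48$. The function $|F_0-F_1|$ has maximum $\epsilon/4$, and its mean under $F_0$ is $\epsilon/8$. Integrating against the common part of the two joint distributions gives
$$\sum_{k=0}^1\mathrm E_k|\hat V_i-F_k(Z_i)|\ge\frac\epsilon8-\frac14\cdot\frac\epsilon4=\frac\epsilon{16}.$$

Thus both minimax risks are at least $aN^{-1/2}-a'/D$ for absolute constants $a,a'>0$. The bound from Step C is at least a constant times $1/D$. A fixed convex combination of the two bounds completes the proof. □

### 8.6 Proof of Theorem 5

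The following bound is a standard form of Rudelson's inequality [25].

**Lemma 4.** *Let $\varepsilon_1,\dots,\varepsilon_n$ be independent, with $\|\varepsilon_i\|\le1$ and $\mathrm E\langle w,\varepsilon_i\rangle^2\le\sigma_i^2$ for unit $w$. Then $B=\sup_{\|w\|=1}\sum_i\langle w,\varepsilon_i\rangle^2$ satisfies $\mathrm EB\le2\sum_i\sigma_i^2+8\log(2n)$.*

*Proof.* For fixed symmetric $n\times n$ matrices $A_i$ and independent random signs, $\mathrm E\|\sum\pm A_i\|\le\{2\log(2n)\|\sum A_i^2\|\}^{1/2}$ [27, Theorem 4.1.1]. Symmetrize, and apply this to $A_i=\varepsilon_i\otimes\varepsilon_i$ on the span of the $\varepsilon_i$. Since $A_i^2\preceq A_i$,
$$\mathrm EB\le\sum_i\sigma_i^2+\{8\log(2n)\,\mathrm EB\}^{1/2}\le\sum_i\sigma_i^2+\tfrac12\mathrm EB+4\log(2n).\qquad\square$$

*Proof of the theorem.* Let $\Theta$ be the set of dimension $(K,p)$, and let $I_0=\{i:\theta_i\in\Theta\}$. Write $r_l=2^{-l}$, with corresponding values $k_l$ and $\rho_l$. At stage $l$, divide $I_0$ into cells $Q$ by applying Lemma 1(ii) with diameter $\rho_l$. The cells depend only on the $V_i$.

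We construct decreasing index sets $I_l$ with two properties at the start of stage $l$.

- (P1) For $i\in I_l$, the center of the cluster containing $i$ is within $r_l$ of $\theta_i$.
- (P2) For each cell $Q$ of stage $l$, $Q\cap I_l$ meets at most $k_l$ clusters.

Both hold for $l=0$. Suppose they hold at a stage with $r_l>\delta$, and drop the subscript from $r,k,\rho$. By (P1) and Lemma 1, each set $S\cap I_l$ meets at most $\Lambda'=K130^p$ cells. Let $\varepsilon_i=X_i-\theta_i$ and $B_Q=\sup_{\|w\|=1}\sum_{i\in Q}\langle w,\varepsilon_i\rangle^2$. Lemma 4 and the condition on $\delta$ give
$$\mathrm E\sum_QB_Q\le2NM/D+8K(64/r)^p\log(2N)\lesssim N\delta^2.\tag{14}$$

**Step A: trimming and projection.** In a cluster $S$, let $W=\sum\tau P$, summed over the score updates. Each update adds more than $4r^2|S|\tau$ to the total score, which never exceeds $4r^2|S|$. Hence $\sum\tau\le1$, so $0\preceq W\preceq\mathrm{Id}$ and $\mathrm{trace}\,W\le k$. Every inactive index has $\|W^{1/2}Y_i\|\ge2r$. Let $P$ now denote the final projection. The stopping rule gives
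$$\sum_{\rm active}\langle w,Y_i\rangle^2\le4r^2|S|/k\quad\text{whenever }\|w\|=1,\ Pw=0.\tag{15}$$

From each nonempty set $Q\cap S\cap I_l$, discard the following indices.

1. Inactive indices. By (P1) they have $\|W^{1/2}\varepsilon_i\|\ge r$, so there are at most $kB_Q/r^2$.
2. Indices with $\|P\varepsilon_i\|>\rho$. There are at most $kB_Q/\rho^2$.
3. All active indices, if some $i_0$ in the set has $\|(\mathrm{Id}-P)(\theta_{i_0}-\mu_S)\|>3\rho$. Let $w$ be the unit vector in that direction. Throughout the set, $\langle w,Y_i\rangle-\langle w,\varepsilon_i\rangle=\langle w,\theta_i-\mu_S\rangle>2\rho$. By (15), at most $(4r^2|S|/k+B_Q)/\rho^2$ indices are discarded.

These bounds hold for every realization, so the dependence of $W$, $P$ and $S$ on the data causes no difficulty. Each cell occurs in at most $k$ such sets, and each cluster in at most $\Lambda'$. The total number discarded is at most
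$$3k^2\rho^{-2}\sum_QB_Q+4096\,\Lambda'N/k.\tag{16}$$
Let $I_l'$ be the set that remains. For $i\in I_l'$, we have $\|PY_i\|\le r+\rho\le2r$, and hence
$$\|z_i-\theta_i\|=\|P\varepsilon_i-(\mathrm{Id}-P)(\theta_i-\mu_S)\|\le4\rho.$$

**Step B: reclustering.** For $i\in I_l'$, the new center is within $13\rho\le r/2$ of $\theta_i$. This gives (P1) for the next stage. It also shows that, for each new cluster $S$, $S\cap I_l'$ meets at most $\Lambda'$ cells of stage $l+1$.

Let $Q$ be such a cell. The points $z_i$, $i\in Q\cap I_l'$, are within $9\rho$ of one another. Keep the indices of $Q\cap I_l'$ that belong to the first $k_{l+1}$ new clusters meeting this set, and discard the other $e_Q$ indices. The discarded indices were all unassigned when each of those clusters was formed. By the greedy choice, each of those clusters has at least $e_Q$ members. Summing over cells gives
$$k_{l+1}\sum_Qe_Q\le\Lambda'N.\tag{17}$$
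The remaining set $I_{l+1}$ satisfies (P1) and (P2).

**Step C: summing over stages.** By (14), (16) and (17),
$$N^{-1}\mathrm E|I_l\setminus I_{l+1}|\lesssim k_l^2\delta^2/r_l^2+1/k_{l+1}\lesssim(\delta/r_l)^{2/3}.$$
In stage $l$, the center attached to any index moves by at most $2r_l+9\rho_l\le3r_l$. Thus $\|\tilde\theta_i-\theta_i\|\le7r_l$ for $i\in I_l$.

For $x\ge7$, take the smallest $l$ with $7r_l\le x\delta$. All earlier stages have $r_{l'}>x\delta/7\ge\delta$, so they are carried out. The expected proportion of indices outside $I_l$ is at most
$$\pi+\sum_{l'<l}N^{-1}\mathrm E|I_{l'}\setminus I_{l'+1}|\le\pi+Ax^{-2/3}.$$
For $x<7$, the bound holds after increasing $A$. □
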